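\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wid}[1]{\|#1\|_{V_{t-1}^{-1}}}
\newcommand{\alg}{\texttt{\upshape SparseLinUCB}}
\newcommand{\seqsew}{\texttt{\upshape SeqSEW}}
\newcommand{\oful}{\texttt{\upshape OFUL}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}

\title{Sparsity-Agnostic Linear Bandits:\\ A Short Proof via the Greedy Value}
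\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Jang, and Cesa-Bianchi showed that drawing the confidence radius at random gives sparse regret bounds for linear bandits, even if the sparsity is unknown and an adaptive adversary picks the action sets. We give a one-page proof of their main theorem. The idea is to split the regret of each round at the greedy value, that is, at the largest estimated reward. Both parts are then controlled by the confidence width of the action actually played, and one application of the Cauchy--Schwarz inequality finishes the proof. This removes the unplayed actions, the monotonicity lemma, and the determinant peeling of the original analysis. The resulting bound is explicit and slightly sharper, and the instance-dependent bound follows in a few more lines.
\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly picks a vector from a set of actions in $\RR^d$ and earns a noisy reward, whose mean is the inner product of that vector with an unknown target $\theta_*$. Over $T$ rounds, the optimistic algorithm \oful\ \citep{abbasi2011} has regret $\tilde O(d\sqrt T)$. If $\theta_*$ has $S$ nonzero coordinates, a smaller confidence set reduces this to $\tilde O(\sqrt{SdT})$ \citep{abbasi2012}, but the radius of that set depends on $S$.

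\citet{jin2024} removed the need to know $S$. In each round, their algorithm \alg\ uses the squared radius $\alpha_s=2^s\log T$ with probability $q_s$, for $s=1,\ldots,n$. Let $o$ be the first index whose confidence set is guaranteed to contain $\theta_*$ with high probability, and let $Q=\sum_{s\ge o}q_s$. Their main theorem states that, against any adaptive choice of action sets, the regret satisfies
\begin{equation}\label{eq:jjc}
\EE[R_T]=O\Bigg((\log T)\sum_{s\ge o}\sqrt{d2^sTq_s}+(\log T)\sqrt{STd/Q}\Bigg).
\end{equation}
For $q_s$ of order $2^{-s}$ this is $\tilde O(S\sqrt{dT})$. The original proof is the only one we are aware of. This paper gives a much shorter one.

\medskip\noindent\textbf{Main contributions.} The results are listed here and proved in the appendix.
\begin{itemize}
\item We prove \eqref{eq:jjc} for the same algorithm, every distribution $\{q_s\}$, and the same logarithmic factors (Theorem~\ref{thm:main}). The argument needs only the two ingredients of the textbook analysis of \oful: a confidence ellipsoid and the elliptical potential lemma.
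\item The same two per-round inequalities give the instance-dependent bound of \citep{jin2024} (Theorem~\ref{thm:gap}).
\item As a side matter, \citep{jin2024} obtains $\alpha_o=O(S\log T)$ from a regression bound that is stated for bounded rewards, while the model allows subgaussian noise. We check that the estimate holds in that generality (Lemma~\ref{lem:subg}). This step is separate from the regret analysis and is unnecessary for bounded rewards.
\end{itemize}

\noindent\textbf{Technical challenges.}
Let $I_t$ be the index drawn in round $t$. The difficulty is that optimism may fail when $I_t<o$. \citet{jin2024} charge such a round to the confidence width of the action that index $o$ \emph{would have} selected. That action does not enter the design matrix $V_t$, so the elliptical potential lemma does not apply to it. They therefore prove that widths are monotone in the radius, cut time into blocks according to $\det V_t$, and cut each block in two again. One part is handled through the increments of $(\det V_t)^{1/d}$ and the other through a waiting time. The rounds with $I_t\ge o$ are analyzed separately, one radius at a time.

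We use instead the \emph{greedy value} $G_t$, the largest estimated reward among the available actions, and write the regret of every round as
\[
\big(\text{best mean reward}-G_t\big)+\big(G_t-\text{mean reward of the played action}\big).
\]
Let $w_t$ be the width of the played action. Because bonuses are nonnegative, the second term is at most $(\sqrt{\alpha_{I_t}}+\sqrt{\alpha_o})w_t$ for every draw. The first term is at most $\sqrt{\alpha_o}\,w_t$ when $I_t\ge o$, \emph{no matter how large $I_t$ is}. Moreover, the first term does not depend on $I_t$, so its expectation can be computed on the event $\{I_t\ge o\}$ alone. Nothing further has to be proved about rounds with $I_t<o$.

\begin{table}[t]
\centering\small
\caption{Analyses of a random confidence radius. Each regret bound is of order $\sqrt{dT\log T}$ times the factor shown. The first row concerns the ordinary ridge estimator and is translated into our notation.}
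\label{tbl:comparison}
\smallskip
\begin{tabular}{llll}
\toprule
Reference & Action sets & Factor & Method\\
\midrule
\citet{vaswani2020} & Fixed & $\sqrt{\alpha_n}/Q$ & Probability of optimism\\[2pt]
\citet{jin2024} & Adaptive & $\sum_{s\ge o}\sqrt{q_s\alpha_s}+\sqrt{\alpha_o/Q}$ & Monotone widths, peeling\\[2pt]
\textbf{This paper} & Adaptive & $\big(\sum_{s\ge o}q_s\alpha_s\big)^{1/2}+\sqrt{\alpha_o/Q}$ & Greedy value\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}
\textbf{Randomized exploration.}
Bounding a quantity that is fixed before the draw by conditioning on an optimistic draw is a known device. It comes from the analysis of linear Thompson sampling \citep{agrawal2013,abeille2017}; see also \citep[Theorem~2]{janz2024}. The argument closest to ours is that of \citet{hamidi2020}. They measure both the optimal reward and the chosen index from a common baseline, the largest lower confidence bound, and compare second moments. The rule of maximizing an upper confidence bound with a random radius was studied by \citet{vaswani2020} under the name \texttt{RandUCB}.

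These analyses pay for a radius large enough to cover essentially every draw. Here that radius is $\sqrt{\alpha_n}=\Theta(\sqrt{d\log T})$, which cancels the benefit of sparsity, so they do not yield \eqref{eq:jjc}; see Table~\ref{tbl:comparison}. What we add is the greedy baseline together with inequality~\eqref{eq:U}, whose coefficient is the smallest safe radius and not the drawn one.

\medskip\noindent\textbf{Parameter tuning.}
\citet{benyahmed2026} show that any fixed positive radius gives sublinear regret on a smooth and strongly convex action set, and that small radii can give linear regret on a polygon. We assume no curvature, and all the exploration we use comes from the occasional safe radius.

\section{Problem definition}
Fix $T\ge4$ and a target $\theta_*\in\RR^d$ with $\|\theta_*\|_2\le1$ and $S=\|\theta_*\|_0\ge1$. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item Knowing the past, the adversary presents a subset $\cA_t$ of the Euclidean unit ball.
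\item The learner plays some $A_t\in\cA_t$, possibly at random.
\item The reward $X_t=\ip{A_t}{\theta_*}+\epsilon_t$ is revealed.
\end{enumerate}
The noise is conditionally $1$-subgaussian: given everything before step 3, the mean of $e^{\lambda\epsilon_t}$ is at most $e^{\lambda^2/2}$ for all $\lambda\in\RR$. As usual, maxima over $\cA_t$ are taken to be attained, with measurable tie-breaking. With $A_t^*\in\argmax_{a\in\cA_t}\ip{a}{\theta_*}$, the regret is
\[
R_T=\sum_{t=1}^Tr_t,\qquad r_t=\ip{A_t^*-A_t}{\theta_*}\in[0,2].
\]

\subsection{Online to confidence set conversions}
The learner runs an online regression algorithm, which outputs a prediction $\hat X_t$ of $X_t$ from $A_t$ and the earlier pairs $(A_s,X_s)$. Define
\[
L_t(\theta)=\|\theta\|_2^2+\sum_{s=1}^t\big(\hat X_s-\ip{A_s}{\theta}\big)^2,\qquad
\hat\theta_t=\argmin_{\theta\in\RR^d}L_t(\theta),\qquad
V_t=I+\sum_{s=1}^tA_sA_s^\top .
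\]
We call a number $\gamma$ \emph{valid} if $\PP\big(L_{T-1}(\theta_*)>\gamma\big)\le1/T$. The regression algorithm enters our analysis only through such a number. The one used in \citep{jin2024} comes from the following result.

\begin{lemma}[{\citet[Corollary~2]{abbasi2012}}, with $\delta=1/T$]\label{lem:conversion}
Suppose that $\sum_{s\le t}\big((X_s-\hat X_s)^2-(X_s-\ip{A_s}{\theta_*})^2\big)\le B_T$ for all $t\in[T]$, where $B_T\ge0$ is deterministic. Then
$\gamma=2+2B_T+32\log\big(T(\sqrt8+\sqrt{1+B_T})\big)$ is valid.
\end{lemma}

The regression algorithm is \seqsew\ \citep{gerchinovitz2013}. It has parameters $B,\eta,\tau>0$ and uses the prior density $\pi(u)=\prod_{j=1}^d\frac{3}{2\tau}(1+|u_j|/\tau)^{-4}$. Writing $[x]_B$ for $x$ clipped to $[-B,B]$, it predicts
\[
\hat X_t=\int[\ip{A_t}{u}]_B\,p_t(u)\,du,\qquad
p_t(u)\propto\pi(u)\exp\Big(-\eta\sum_{s<t}\big(X_s-[\ip{A_s}{u}]_B\big)^2\Big).
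\]
If $|X_t|\le B$ for all $t$, then $\eta=1/(8B^2)$ and $\tau=4B/\sqrt T$ allow $B_T=32B^2S\log\big(1+\sqrt T/(4B)\big)+16B^2$ \citep[Section~3.1]{gerchinovitz2013}. Hence there is a valid $\gamma=O(S\log T)$ when rewards are bounded. The next lemma gives the same conclusion in general.

\begin{lemma}\label{lem:subg}
For \seqsew\ with $B=1$, $\eta=1/4$, and $\tau=1/\sqrt T$, every
$\gamma\ge4+32S\log(1+\sqrt T)+16\log T$
is valid, whether or not the rewards are bounded.
\end{lemma}

The value of $B_T$ in \citep{jin2024} is at least $cS\log(e+\sqrt T)$, where $c$ is an unspecified universal constant. Taking $c\ge16$, Lemma~\ref{lem:subg} covers the very $\gamma$ used there.

\section{A short analysis of the multi-level algorithm}
Algorithm~\ref{alg:main} recalls \alg. Let $\alpha_s=2^s\log T$, fix a valid $\gamma$, and suppose $\alpha_n\ge\gamma$. If $\gamma=O(S\log T)$, this can be arranged with $2^n=\Theta(d)$ and no knowledge of $S$. The bounds are stated in terms of
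\[
o=\min\{s\in[n]:\alpha_s\ge\gamma\},\qquad Q=\sum_{s\ge o}q_s,\qquad \bar\alpha=\sum_{s=1}^nq_s\alpha_s .
\]
We assume $Q>0$, since they are vacuous otherwise.

\begin{algorithm}[t]
\caption{\alg\ \citep{jin2024}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, distribution $\{q_s\}_{s\in[n]}$
\FOR{$t=1,\ldots,T$}
\STATE Observe $\cA_t$, then sample $I_t\sim\{q_s\}$ independently of everything so far
\STATE Play $A_t\in\argmax_{a\in\cA_t}\big(\ip{a}{\hat\theta_{t-1}}+\sqrt{\alpha_{I_t}}\,\wid{a}\big)$
\STATE Get the prediction $\hat X_t$ of \seqsew\ at $A_t$, then pass it the reward $X_t$
\STATE Update $V_t$ and $\hat\theta_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every distribution $\{q_s\}_{s\in[n]}$ and every adaptive adversary, \alg\ satisfies
\begin{equation}\label{eq:main}
\EE[R_T]\le2+\Big(\sqrt{\bar\alpha}+2\sqrt{\alpha_o/Q}\Big)\sqrt{2dT\log(1+T/d)} .
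\end{equation}
In particular, with \seqsew\ and $\gamma=O(S\log T)$ as above, the bound \eqref{eq:jjc} holds.
\end{theorem}

A learner who knows $S$ can set $q_o=1$, and \eqref{eq:main} becomes $O(\sqrt{SdT}\log T)$.

\medskip\noindent\textbf{An instance-dependent bound.}
Squaring the two inequalities behind Theorem~\ref{thm:main} gives the second theorem of \citep{jin2024}.

\begin{theorem}\label{thm:gap}
Let $\Delta>0$ be a constant such that, almost surely, $\ip{A_t^*-a}{\theta_*}\ge\Delta$ for all $t$ and all suboptimal $a\in\cA_t$. Then
\[
\EE[R_T]\le2+\frac{4\alpha_o/Q+16\alpha_n}{\Delta}\,d\log(1+T/d).
\]
For $\gamma=O(S\log T)$ and $2^n=\Theta(d)$, the last term is $O\big((dS/Q+d^2)(\log T)^2/\Delta\big)$.
\end{theorem}

\noindent\textbf{Tuning without knowing the sparsity.}
A geometric distribution started at level $k$ recovers the trade-off between the two bounds found in \citep{jin2024}. The choice $k=1$ gives regret $\tilde O(S\sqrt{dT})$.

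\begin{corollary}\label{cor:tuning}
Let $\gamma=O(S\log T)$ and $2^n=\Theta(d)$. Fix $k\in[n]$, put $C=2^{k/2}$, and define $\{q_s\}$ by $\PP(I_t\ge s)=\min\{1,2^{k-s}\}$ for $s\in[n]$. Then
\[
\EE[R_T]=O\Big(\max\big\{C\sqrt n,\,S/C\big\}\sqrt{dT}\log T\Big).
\]
Under the assumption of Theorem~\ref{thm:gap}, also $\EE[R_T]\le2+O\big(\max\{d^2,S^2d/C^2\}(\log T)^2/\Delta\big)$.
\end{corollary}

\section{Limitations and open problems}
The algorithm and the rates are due to \citet{jin2024}; our contribution is the proof. The gain of \eqref{eq:main} over \eqref{eq:jjc} in the sum over levels is at most a factor $\sqrt n$. We do not treat their second algorithm, \texttt{AdaLinUCB}, or the computational cost of \seqsew. Two of their questions are untouched by our argument:
\begin{enumerate}
\item Is regret of order $S\sqrt{dT}$ unavoidable when $S$ is unknown?
\item Can a sparsity-agnostic learner avoid the term $d^2/\Delta$? In our proof it arises at a single step, where $\alpha_{I_t}w_t^2$ is bounded by $\alpha_nw_t^2$.
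\end{enumerate}

\appendix
\section{Notation}
Logarithms are natural, $\|x\|_M=\sqrt{x^\top Mx}$, and $x^+=\max\{x,0\}$. The proofs use four more symbols.
\begin{center}
\begin{tabular}{cl}
\toprule
Symbol & Description\\
\midrule
$w_t$ & Width $\wid{A_t}$ of the played action\\[2pt]
$G_t$ & Greedy value $\max_{a\in\cA_t}\ip{a}{\hat\theta_{t-1}}$\\[2pt]
$\cE_t$ & Event that $\|\theta_*-\hat\theta_{t-1}\|_{V_{t-1}}^2\le\alpha_o$\\[2pt]
$\cF_t$ & $\sigma$-algebra generated by rounds $1,\ldots,t-1$ and by $\cA_t$\\
\bottomrule
\end{tabular}
\end{center}
Note that $A_t^*$, $G_t$, and $\cE_t$ are $\cF_t$-measurable, while $I_t$ is independent of $\cF_t$.

\section{Analysis of \alg}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the choice of $A_t$, every $a\in\cA_t$ satisfies
\begin{equation}\label{eq:rule}
\ip{a}{\hat\theta_{t-1}}+\sqrt{\alpha_{I_t}}\,\wid{a}\le\ip{A_t}{\hat\theta_{t-1}}+\sqrt{\alpha_{I_t}}\,w_t .
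\end{equation}
By the Cauchy--Schwarz inequality, it also satisfies
\begin{equation}\label{eq:conf}
\big|\ip{a}{\theta_*-\hat\theta_{t-1}}\big|\le\sqrt{\alpha_o}\,\wid{a}\qquad\text{on }\cE_t .
\end{equation}
Split the regret at the greedy value:
\[
r_t=\underbrace{\ip{A_t^*}{\theta_*}-G_t}_{U_t}+\underbrace{G_t-\ip{A_t}{\theta_*}}_{D_t}.
\]

\noindent\textbf{Bounding term $D_t$.}
Drop the bonus on the left of \eqref{eq:rule} and maximize over $a$. This gives $G_t\le\ip{A_t}{\hat\theta_{t-1}}+\sqrt{\alpha_{I_t}}\,w_t$, so by \eqref{eq:conf},
\begin{equation}\label{eq:D}
D_t\le\big(\sqrt{\alpha_{I_t}}+\sqrt{\alpha_o}\big)w_t\qquad\text{on }\cE_t .
\end{equation}

\noindent\textbf{Bounding term $U_t$.}
Take $a=A_t^*$ in \eqref{eq:rule} and use $\ip{A_t}{\hat\theta_{t-1}}\le G_t$ to get
\[
\sqrt{\alpha_{I_t}}\,\big(\wid{A_t^*}-w_t\big)\le G_t-\ip{A_t^*}{\hat\theta_{t-1}} .
\]
The right-hand side is nonnegative by the definition of $G_t$. The inequality therefore survives if the left-hand side is multiplied by any number in $[0,1]$. When $I_t\ge o$, we may thus replace $\alpha_{I_t}$ by $\alpha_o$. Together with \eqref{eq:conf}, this yields
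\begin{equation}\label{eq:U}
U_t\le\ip{A_t^*}{\hat\theta_{t-1}}+\sqrt{\alpha_o}\,\wid{A_t^*}-G_t\le\sqrt{\alpha_o}\,w_t
\qquad\text{on }\cE_t\cap\{I_t\ge o\}.
\end{equation}
The variable $U_t\ind\{\cE_t\}$ is bounded, by \eqref{eq:conf}. It is also $\cF_t$-measurable, hence independent of $I_t$. Therefore
\begin{equation}\label{eq:indep}
\EE\big[U_t\ind\{\cE_t\}\big]=\frac1Q\,\EE\big[U_t\ind\{\cE_t\}\ind\{I_t\ge o\}\big]
\le\frac{\sqrt{\alpha_o}}{Q}\,\EE\big[\ind\{I_t\ge o\}\,w_t\big].
\end{equation}

\noindent\textbf{Summing over rounds.}
Let $Z_t=\sqrt{\alpha_{I_t}}+\sqrt{\alpha_o}+\sqrt{\alpha_o}\,\ind\{I_t\ge o\}/Q$. The triangle inequality in $L^2$ gives
\[
\sqrt{\EE[Z_t^2]}\le\sqrt{\bar\alpha}+\sqrt{\alpha_o}+\sqrt{\alpha_o/Q}\le\sqrt{\bar\alpha}+2\sqrt{\alpha_o/Q}.
\]
We have $r_t\le2$, and $\PP(\cE_t^c)\le1/T$ by Lemma~\ref{lem:standard}(a). So \eqref{eq:D}, \eqref{eq:indep}, and the Cauchy--Schwarz inequality give
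\[
\EE[R_T]\le2+\EE\Bigg[\sum_{t=1}^TZ_tw_t\Bigg]
\le2+\sqrt{\sum_{t=1}^T\EE[Z_t^2]}\;\sqrt{\EE\Bigg[\sum_{t=1}^Tw_t^2\Bigg]} .
\]
Now \eqref{eq:main} follows from Lemma~\ref{lem:standard}(b). To obtain \eqref{eq:jjc}, substitute
\[
\sqrt{\bar\alpha}\le\sqrt{\alpha_o}+\sum_{s\ge o}\sqrt{q_s2^s\log T}
\qquad\text{and}\qquad
\alpha_o\le\max\{\alpha_1,2\gamma\}=O(S\log T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Each $r_t$ is zero or at least $\Delta$, so $\Delta r_t\le r_t^2\le2(U_t^+)^2+2(D_t^+)^2$. On $\cE_t$, inequality \eqref{eq:D} gives $(D_t^+)^2\le4\alpha_nw_t^2$. By independence and \eqref{eq:U},
\[
\EE\big[(U_t^+)^2\ind\{\cE_t\}\big]=\frac1Q\,\EE\big[(U_t^+)^2\ind\{\cE_t\}\ind\{I_t\ge o\}\big]\le\frac{\alpha_o}{Q}\,\EE[w_t^2].
\]
Hence $\EE[r_t]\le2/T+(2\alpha_o/Q+8\alpha_n)\EE[w_t^2]/\Delta$. Sum over $t$ and apply Lemma~\ref{lem:standard}(b).
\end{proof}

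\begin{proof}[Proof of Corollary~\ref{cor:tuning}]
From $q_s\le2^{k-s}$ we get $\bar\alpha\le nC^2\log T$. From $Q=\min\{1,2^{k-o}\}$ we get $\alpha_o/Q\le\max\{C^2,4^o/C^2\}\log T$. Insert these in Theorems~\ref{thm:main} and~\ref{thm:gap}, using $2^o=O(S)$ and $C^2\le2^n=O(d)$.
\end{proof}

\section{Supporting lemmas}
The following two facts are standard. The first goes back to \citet{abbasi2012}, and the second is the elliptical potential lemma \citep{dani2008,abbasi2011}.

\begin{lemma}\label{lem:standard}
\textup{(a)} $\PP(\cE_t^c)\le1/T$ for all $t\in[T]$.\quad
\textup{(b)} $\sum_{t=1}^Tw_t^2\le2d\log(1+T/d)$.
\end{lemma}
\begin{proof}
(a) The function $L_{t-1}$ is a nonnegative quadratic with Hessian $2V_{t-1}$ and minimizer $\hat\theta_{t-1}$. Thus
\[
\|\theta_*-\hat\theta_{t-1}\|_{V_{t-1}}^2=L_{t-1}(\theta_*)-L_{t-1}(\hat\theta_{t-1})\le L_{T-1}(\theta_*),
\]
which is at most $\gamma\le\alpha_o$ with probability at least $1-1/T$.

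(b) Since $V_{t-1}\succeq I$, we have $w_t\le1$, so $w_t^2\le2\log(1+w_t^2)=2\log(\det V_t/\det V_{t-1})$. These bounds sum to $2\log\det V_T$, and $\det V_T\le(\operatorname{tr}V_T/d)^d\le(1+T/d)^d$.
\end{proof}

It remains to prove the lemma for unbounded rewards. We follow the mirror averaging argument of \citet{juditsky2008} and \citet{dalalyan2012}, including the latter's shift of the prior, and apply it along an adapted sequence.

\begin{proof}[Proof of Lemma~\ref{lem:subg}]
Let $f_t(u)=[\ip{A_t}{u}]_1-\ip{A_t}{\theta_*}\in[-2,2]$ and define
\[
W_t=\int\exp\Bigg(\sum_{s=1}^t\Big(\frac{\epsilon_sf_s(u)}2-\frac{f_s(u)^2}4\Big)\Bigg)\pi(u)\,du,
\qquad Y=\sum_{t=1}^T\big(\hat X_t-\ip{A_t}{\theta_*}\big)^2 .
\]
Since $X_s-[\ip{A_s}{u}]_1=\epsilon_s-f_s(u)$, the density $p_t$ is the normalized integrand of $W_{t-1}$. Let $\EE_t$ denote expectation given everything before $X_t$ is revealed. By subgaussianity and the concavity of $e^{-x^2/8}$ on $[-2,2]$,
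\[
\EE_t\bigg[\frac{W_t}{W_{t-1}}\bigg]\le\int e^{-f_t(u)^2/8}p_t(u)\,du\le\exp\Big(-\tfrac18\big(\hat X_t-\ip{A_t}{\theta_*}\big)^2\Big).
\]
As $W_0=1$, iterating gives $\EE[W_Te^{Y/8}]\le1$.

Next we bound $W_T$ from below by substituting $u=\theta_*+v$. Let $K=(1+\sqrt T)^{4S}$. The inequality $1+|x+y|\le(1+|x|)(1+|y|)$, applied on the support of $\theta_*$, shows that $\pi(\theta_*+v)\ge\pi(v)/K$. Under $\pi$ the coordinates are independent and centered, with variance $\tau^2=1/T$. Clipping is $1$-Lipschitz and fixes $\ip{A_t}{\theta_*}$, so $|f_t(\theta_*+v)|\le|\ip{A_t}{v}|$. Hence $g_t=\int f_t(\theta_*+v)\pi(v)\,dv$ satisfies
\[
g_t^2\le\int f_t(\theta_*+v)^2\pi(v)\,dv\le1/T .
\]
Jensen's inequality now gives $W_T\ge K^{-1}\exp\big(\frac12\sum_t\epsilon_tg_t-\frac14\big)$. Each $g_t$ is determined by $A_t$, so $\EE_t[e^{-\epsilon_tg_t/2}]\le e^{1/(8T)}$ and thus $\EE[1/W_T]\le Ke^{3/8}$. By the Cauchy--Schwarz inequality,
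\[
\EE\big[e^{Y/16}\big]\le\sqrt{\EE[W_Te^{Y/8}]\;\EE[1/W_T]}\le\sqrt K\,e^{3/16}.
\]
Markov's inequality gives $\PP\big(Y>3+8\log K+16\log T\big)\le1/T$. The lemma follows because $L_{T-1}(\theta_*)\le1+Y$.
\end{proof}

\end{document}
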